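# Persistent Partitions of Dynamic Networks: Cheeger's Guarantee for Any Number of Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of a dynamic network is persistent if it cuts little weight in every snapshot. For one graph, Cheeger's inequality turns the existence of a balanced cut of weight $\varepsilon$ into an efficiently computable cut of weight $\mathcal O(\sqrt\varepsilon)$. For $T$ snapshots, averaging loses a factor $T$, and the dynamic Cheeger inequality of Ezoe, Matsumoto and Hisano allows the partition to change over time. We show that persistence costs only a constant factor. Suppose that the snapshots obey a common degree bound and that some $k$-way partition has boundary at most $\varepsilon$ in each of them. We find, in randomized polynomial time, one partition with nearly the same part sizes and boundary $\mathcal O(\sqrt\varepsilon)$ in each of them. The constant depends on neither the number of snapshots nor the number of nodes. Under the Small-Set Expansion Hypothesis the square root is optimal, and no such guarantee is possible for unbalanced cuts. We also prove a higher order Cheeger inequality for the unfolded Laplacian in which the same $k$ sets serve all snapshots.

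## 1 Introduction

Many networks are observed as a sequence of graphs on the same nodes. A basic task is to find groups that remain well separated from each other throughout the sequence. Separation on average is a weaker requirement, since a group may dissolve completely in a few snapshots without affecting the average.

For a static graph, Cheeger's inequality [3] provides the benchmark. If some balanced cut contains an $\varepsilon$ fraction of the edges, spectral partitioning finds one containing an $\mathcal O(\sqrt\varepsilon)$ fraction, whatever the size of the graph. Applied to the average of $T$ snapshots, it bounds the worst snapshot only by $\mathcal O(T\sqrt\varepsilon)$, which is vacuous for long sequences.

Unfolded spectral embeddings [1, 2] factorize all snapshots jointly. Ezoe, Matsumoto and Hisano [1] bound the conductance of each snapshot by a singular value of the unfolded normalized Laplacian. They interpret this as a correspondence between small singular values and partitions that are good at all times. Their inequality, however, chooses new sets for every snapshot. Two questions therefore remain. Does a small singular value produce a persistent partition? And when a persistent partition exists, can a comparable one be found?

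In this paper, we answer both questions. The second is the harder, because the bottom half of the unfolded spectrum can miss a persistent bisection entirely. As a special case of our answer, suppose that $T$ graphs of maximum degree $\Delta$ on $n$ nodes have a bisection that cuts at most $\varepsilon\Delta n$ edges in each. In time polynomial in $n$ and $T$, we find a cut with at least 49% of the nodes on each side and $\mathcal O(\sqrt\varepsilon\,\Delta n)$ crossing edges in each graph. To our knowledge, no polynomial time guarantee that tends to zero with $\varepsilon$, uniformly in $n$ and $T$, was previously known.

Our contributions are as follows.

- We attain the single graph guarantee $\mathcal O(\sqrt\varepsilon)$ in arbitrarily many snapshots at once, for $k$-way partitions with prescribed sizes (Theorem 1).
- We compute one decomposition of bounded size that is compatible with every persistent cut of the network (Theorem 2).
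- We show that the $k$-th singular value of the unfolded Laplacian yields $k$ fixed sets of low conductance in every snapshot, with no loss in $T$ (Theorem 4).
- We show that balance is necessary in Theorem 1 under the Small-Set Expansion Hypothesis (Proposition 1), and that a common normalization is necessary in Theorem 4 (Appendix A).

## 2 Problem Setup and Persistence Requirements

### 2.1 Dynamic Network Setup

A dynamic network consists of symmetric nonnegative matrices $\mathbf A^{(1)},\dots,\mathbf A^{(T)}$ indexed by a set $V$ of $n$ nodes. Loops are allowed, and no generative model is assumed. We fix positive node masses $\mu_u$ that bound the degrees:
$$\sum_v\mathbf A^{(t)}_{uv}\le\mu_u\qquad\text{for all }u,t.$$
For example, $\mu_u$ can be the largest degree that $u$ ever has. We scale masses and edge weights together so that $\mu(V)=1$.

We write $\int f=\sum_u\mu_uf_u$ and $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$. For a map $F$ from $V$ to a Euclidean space, set
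$$\boldsymbol\Sigma(F)=\int FF^\top,\qquad \mathrm{TV}_t(F)=\sum_{\{u,v\}}\mathbf A^{(t)}_{uv}\|F_u-F_v\|.$$
The spectral norm is denoted by $\|\cdot\|_2$.

### 2.2 Persistence Conditions

The boundary and the conductance of $S\subseteq V$ at time $t$ are
$$\partial_t(S)=\sum_{u\in S,\,v\notin S}\mathbf A^{(t)}_{uv},\qquad \phi_t(S)=\frac{\partial_t(S)}{\mu(S)}.$$
We seek sets with two properties.

1. **Persistence:** $S$ is $\varepsilon$-persistent if $\partial_t(S)\le\varepsilon$ for every $t$.
2. **Balance:** $S$ is $\gamma$-balanced if $\gamma\le\mu(S)\le1-\gamma$.

### 2.3 The Unfolded Laplacian

Let $\mathbf D^{(t)}$ be the degree matrix at time $t$, and let $\mathbf D=\operatorname{diag}(\mu)$. Define
$$\mathbf L^{(t)}=\mathbf D^{-1/2}(\mathbf D^{(t)}-\mathbf A^{(t)})\mathbf D^{-1/2},\qquad \mathcal L=[\mathbf L^{(1)}\mid\cdots\mid\mathbf L^{(T)}].$$
The singular values of $\mathcal L$ are $0=\sigma_1\le\dots\le\sigma_n$. When $\mathbf D^{(t)}=\mathbf D$ for all $t$, this is the ULSE-n1 operator of [1], and the upper bound proved there reads
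$$\max_t\ \min_{S_1,\dots,S_k}\ \max_i\ \phi_t(S_i)\le\operatorname{poly}(k)\sqrt{\sigma_k}.\tag{1}$$
The minimum is over disjoint nonempty sets. Persistence requires exchanging the first maximum with the minimum.

## 3 Persistent Cut Rounding

This section describes an algorithm that finds one balanced persistent cut. Its inputs are the network and parameters $\gamma\in(0,1/2]$ and $\varepsilon>0$. Set
$$\alpha=\frac\gamma{200},\qquad \rho=\sqrt{\frac\alpha{32}},\qquad r=\left\lceil2^{11}\alpha^{-2}\log(10T)\right\rceil,$$
$$\delta=\varepsilon^{1/25},\qquad N=\lceil\varepsilon^{-1/10}\rceil,\qquad p=75,\qquad \kappa=\frac{\varepsilon^2}{2\log(10T)}.$$
In this section and in Lemmas 2–5, implicit constants depend only on $\gamma$, and $\varepsilon$ is smaller than a suitable $\varepsilon_0(\gamma)$. As usual, we treat solutions of convex programs and random real numbers as exact.

### 3.1 Relaxation and Notation

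Call $F:V\to\mathbb R^n$ *feasible* if $\int F=0$ and the squared distances $\ell(u,v)=\|F_u-F_v\|^2$ satisfy
$$\ell(u,v)\le1,\qquad \ell(u,w)\le\ell(u,v)+\ell(v,w),\qquad \sum_{\{u,v\}}\mathbf A^{(t)}_{uv}\,\ell(u,v)\le\varepsilon\quad\text{for all }t.$$
Feasibility implies $\|F_u\|\le1$. The matrices $(\sqrt{\mu_u\mu_v}\langle F_u,F_v\rangle)_{u,v}$ of feasible maps form a compact convex set $\mathcal K$. By semidefinite programming we compute a saddle point $(\mathbf X,\mathbf Y)$ of
$$\tau=\max_{\mathbf X\in\mathcal K}\ \min_{0\preceq\mathbf Y\preceq\mathbf I,\ \operatorname{tr}\mathbf Y\le r}\langle\mathbf X,\mathbf I-\mathbf Y\rangle .$$
Let $F$ realize $\mathbf X$. Since $\mathbf X$ and $\boldsymbol\Sigma(F)$ have the same nonzero eigenvalues, $\tau$ is the variance of $F$ outside its top $r$ principal directions.

The rounding uses two constructions. For a nonzero $h:V\to[0,1]$, a threshold $\theta\in(0,1)$ is *regular* if
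$$\mu\{\theta<h\le\theta+s\}\le2s\,\mu\{h>0\}\qquad\text{for all }s>0.$$
For a family of sets $K$ at pairwise $\ell$-distance at least $g$, the *bumps of width $g$* are $h_K(u)=(1-2\ell(u,K)/g)_+$. By the triangle inequality they have disjoint supports and are $(2/g)$-Lipschitz for $\ell$. Each edge meets at most two supports, so
$$\sum_K\mathrm{TV}_t(h_K)\le4\varepsilon/g.\tag{2}$$

### 3.2 Low Rank: Enumeration

Suppose $\tau\le\alpha$. Identify $L^2(\mu)$ with $\mathbb R^n$ by $f\mapsto\mathbf D^{1/2}f$. Let $E$ be the span of the eigenvectors of $\mathbf Y$ with eigenvalue at least $1/2$. As $\dim E\le2r$, the unit ball of $E$ has a $\sqrt\alpha$-net of size $(10T)^{\mathcal O(1)}$. For each net point $y$, minimize
$$\Big\|h-\int h-y\Big\|_{L^2(\mu)}\quad\text{over }h:V\to[0,1]\text{ with }\mathrm{TV}_t(h)\le\varepsilon\text{ for all }t.$$
Among the $(\gamma/32)$-balanced level sets of these minimizers, return one with the smallest $\max_t\partial_t$.

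### 3.3 Heavy Balls: Independent Thresholds

Suppose $\tau>\alpha$. Let $\tilde F$ be the component of $F$ orthogonal to its top $r$ principal directions. Define
$$W=\{u:\|\tilde F_u\|\ge4\rho\},\qquad B(u,s)=\{v:\|F_u-F_v\|\le s\},$$
$$\rho_i=\rho\Big(1+\frac1{i+1}\Big),\qquad m_i=\frac{8\cdot2^{-i}}{\alpha r}.$$
Start with $R=W$. In stage $i=1,\dots,N$, repeat the following while some $u\in R$ has $\mu(R\cap B(u,\rho_i))>m_i$: record the *core* $K=R\cap B(u,\rho_i)$, and delete $B(u,\rho_{i-1})$ from $R$. Stop early if $R$ becomes empty.

If the final $R$ has $\mu(R)>\alpha/4$, go to Section 3.4. Otherwise, give the cores of stage $i$ bumps of width $(\rho_{i-1}-\rho_i)^2$. Keep such a core if
$$\mu\{h_K>0\}\le(32/\alpha)\,i^2\mu(K).$$
For each kept core, independently draw a uniformly random regular threshold $\theta_K$ of $h_K$, and put $S_K=\{h_K>\theta_K\}$. Unite these sets one at a time until the mass reaches $\alpha/16$, and return the union.

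### 3.4 Light Balls: Tensor Lifting

Start with $R'=R$, and put $q=\lceil\log_2(\varepsilon^{-3}\delta^{-2})\rceil$. For $u\in R'$ write
$$U_a(u)=\{v\in R':|\langle\tilde F_u,\tilde F_v\rangle|\ge a\}.$$
While some $u\in R'$ has $\mu(U_{2\delta}(u))\ge\varepsilon^3/r$, choose $a\in\{\delta+j\delta/q:1\le j\le q\}$ with $\mu(U_{a-\delta/q}(u))\le2\mu(U_a(u))$. Record the *cell* $U=U_a(u)$, and delete $U_{a-\delta/q}(u)$ from $R'$.

Give the cells bumps $h_U$ of width $\sqrt\varepsilon$. Using the final $R'$, define for every $u\in V$
$$G_u=\begin{cases}\tilde F_u^{\otimes p}&\text{if }\mu(R')\ge\alpha/8,\\[2pt] (h_U(u))_U\otimes F_u^{\otimes p}&\text{otherwise.}\end{cases}$$
Let $\mathbf P$ project onto the eigenvectors of $\boldsymbol\Sigma(G)$ with eigenvalue above $\kappa$, and set $H=(\mathbf I-\mathbf P)G$. Draw a standard Gaussian vector $\mathbf g$ and return $\{u:\langle\mathbf g,H_u\rangle>1\}$.

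For fixed $\gamma$, the whole algorithm runs in polynomial time with an exponent independent of $\varepsilon$. Indeed, every deletion removes a node, $R$ is emptied once $m_i<\min_u\mu_u$, and the tensors are needed only through their $n\times n$ Gram matrix.

## 4 Theoretical Guarantees

We first state the partitioning guarantee and the results behind it. We then turn to its limits and to the unfolded spectrum. Proofs are in the appendix.

### 4.1 Guarantees for Persistent Partitioning

**Theorem 1 (Persistent partitioning).** *For every $k\ge2$ and $\gamma\in(0,1)$ there are a constant $C=C(k,\gamma)$ and a randomized polynomial time algorithm with the following property. The input is a dynamic network, a number $\varepsilon>0$, and target masses $a_1,\dots,a_k$. Suppose that $V$ can be partitioned into $\varepsilon$-persistent sets of masses $a_1,\dots,a_k$. Then, with probability at least $1-2^{-n}$, the algorithm returns a partition $\hat S_1,\dots,\hat S_k$ with*
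$$|\mu(\hat S_i)-a_i|\le\gamma,\qquad \partial_t(\hat S_i)\le C\sqrt\varepsilon\qquad\text{for all }i\text{ and all }t.$$

No relation among $n$, $T$ and $\varepsilon$ is assumed. The theorem follows from a decomposition that does not depend on the target masses.

**Theorem 2 (Persistent decomposition).** *For every $\gamma\in(0,1/2]$ there are a constant $C=C(\gamma)$ and a randomized polynomial time algorithm that, given a dynamic network and $\varepsilon>0$, returns a partition $\mathcal Q$ of $V$ into at most $C$ parts. With probability at least $1-2^{-n}$:*

- *$\sum_{Q\in\mathcal Q}\partial_t(Q)\le C\sqrt\varepsilon$ for all $t$.*
- *For every $\varepsilon$-persistent set $S$ and every part $Q$ with $\mu(Q)>\gamma$, one of $Q\cap S$ and $Q\setminus S$ has mass less than $\gamma\mu(Q)$.*

In particular, if all parts have mass above $\gamma$, then every $\varepsilon$-persistent set is within mass $\gamma$ of a union of parts. The decomposition comes from applying the next result recursively.

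**Theorem 3 (Balanced splitting).** *For every $\gamma\in(0,1/2]$ there are $c,C>0$ such that, whenever a $\gamma$-balanced $\varepsilon$-persistent set exists, a $c$-balanced $C\sqrt\varepsilon$-persistent set can be found in polynomial time with probability at least $1/2$.*

Standard rounding makes each snapshot good in expectation. Gaussian concentration makes all snapshots good at once if the embedding is spread over about $\varepsilon^{-2}\log T$ dimensions. Enumeration in polynomial time, however, handles only $\mathcal O(\log T)$ dimensions. The main work is to bridge this gap, which Lemmas 3 and 4 do.

Call a set *good* if it is $\Omega(1)$-balanced and $\mathcal O(\sqrt\varepsilon)$-persistent.

**Lemma 1 (Regular thresholds).** *The regular thresholds of a nonzero $h:V\to[0,1]$ have Lebesgue measure at least $1/2$. If $\theta$ is regular and $S=\{h>\theta\}$, then for every $t$,*
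$$\partial_t(S)^2\le8\,\mu\{h>0\}\,J_t,\qquad J_t:=\sum_{u\in S,\,v\notin S}\mathbf A^{(t)}_{uv}(h_u-h_v)\le\mathrm{TV}_t(h).$$

Regularity does not refer to the edges, so one threshold serves every snapshot.

**Lemma 2 (Low rank).** *If $\tau\le\alpha$ and a $\gamma$-balanced $\varepsilon$-persistent set exists, Section 3.2 returns a good set.*

**Lemma 3 (Heavy balls).** *If $\tau>\alpha$ and $\mu(R)\le\alpha/4$, Section 3.3 returns a good set with probability at least $0.9$.*

In the remaining case, all small balls in $R$ are very light. This allows us to raise the rank by a power of $1/\varepsilon$ while keeping the total variation at $\mathcal O(\sqrt\varepsilon)$.

**Lemma 4 (Rank amplification).** *If $\tau>\alpha$ and $\mu(R)>\alpha/4$, the construction of Section 3.4 is well defined, and*
$$\|H_u\|\le1,\qquad\int\|H\|=\Omega(1),\qquad\|\boldsymbol\Sigma(H)\|_2\le\kappa,\qquad\max_t\mathrm{TV}_t(H)=\mathcal O(\sqrt\varepsilon).$$

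**Lemma 5 (Gaussian rounding).** *For any $H$ with these four properties, the set $\{u:\langle\mathbf g,H_u\rangle>1\}$ is good with probability at least $0.7$.*

### 4.2 Optimality and the Role of Balance

Assume the Small-Set Expansion Hypothesis (SSEH). For an absolute $c>0$ and arbitrarily small $\varepsilon$, it is NP-hard to distinguish a graph with a bisection of conductance $\varepsilon+o(\varepsilon)$ from one in which all sets of mass between $1/10$ and $1/2$ have conductance at least $c\sqrt\varepsilon$ [4, Corollary 3.6]. The order $\sqrt\varepsilon$ in Theorem 1 is therefore optimal already for $T=1$.

For one graph, Cheeger's inequality also covers sets of arbitrarily small mass. This part of the static theory does not extend to many snapshots.

**Proposition 1 (Hardness without balance).** *Assume SSEH. For every sufficiently small $\varepsilon>0$, the following task is NP-hard under Turing reductions. The input has $T=\mathcal O(1/\varepsilon)$ snapshots, all with degrees exactly $\mu$, and contains a set with $0<\mu(S)\le1/2$ and $\max_t\phi_t(S)\le\varepsilon$. The task is to find a set with $0<\mu(S)\le1/2$ and $\max_t\phi_t(S)\le1/10$.*

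### 4.3 Structural Interpretation via a Simultaneous Cheeger Inequality

A small singular value of $\mathcal L$ is a stronger hypothesis than the existence of a common sparse cut. It suffices even without balance.

**Theorem 4 (Simultaneous Cheeger inequality).** *There is an absolute constant $C$ such that, for every dynamic network and $2\le k\le n$, there are disjoint nonempty sets $S_1,\dots,S_k$ with*
$$\max_t\phi_t(S_i)\le\Big(\sum_{t=1}^T\phi_t(S_i)^4\Big)^{1/4}\le Ck^4\sqrt{\sigma_k}\qquad\text{for all }i.$$

Thus the maximum and minimum in (1) can be exchanged, and the maximum over time can be strengthened to an $\ell_4$ norm. For $k=2$ the second inequality is tight for every $T$. Indeed, $T$ copies of the $n$-cycle have $\sigma_2=\Theta(\sqrt T/n^2)$, while the smaller of any two disjoint nonempty sets has conductance at least $2/n$. The same example rules out every $\ell_s$ norm with $s<4$.

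## 5 Related Work

Unfolded adjacency embedding was analyzed in [2] and extended to Laplacians in [1], which is our starting point. Supra-Laplacian methods [5, 6] optimize costs summed over time and allow clusters to move. Reweighted eigenvalues [7] take a worst case over all reweightings of one graph, with a loss depending on its degree. For one graph, the higher order Cheeger inequality is due to Lee, Oveis Gharan and Trevisan [8], whose partition of the spectral embedding we reuse. Li [9] obtains the sharp dependence on $k$ for one graph, which Theorem 4 does not attempt to match.

The closest algorithmic results are of two kinds. Raghavendra and Tan [10] obtain value $\mathcal O(\sqrt\varepsilon)+\eta$ for the bisection of one graph in time $n^{\operatorname{poly}(1/\eta)}$, by decorrelating a semidefinite solution. Bhangale, Kopparty and Sachdeva [11] approximate $T$ constraint satisfaction instances simultaneously, in polynomial time for $T=\tilde{\mathcal O}(\log^{1/4}n)$. They also ask when semidefinite rounding concentrates and whether decorrelation can help. A near optimal ratio for a constant number of Max-Cut instances appears in [12]. The guarantees of [11, 12] are multiplicative and need no degree bound. Ours is measured against a common degree bound and allows any $T$.

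Several of our tools are standard. These include subspace enumeration [13] followed by cut improvement [14], triangle inequalities for squared distances [15], region growing [16], and decomposition followed by exhaustive assembly [17]. Lemma 4 draws on tensor powers as used in [18], the removal of dense caps in [19], and the energy increment method of [20].

## 6 Conclusion

Balanced persistent partitions can be found with the same square root guarantee as in a single graph, however many snapshots are observed. Small singular values of the unfolded Laplacian also produce common sparse cuts, provided that all snapshots share one normalization. Our constants and polynomial degree are very large, so a practical algorithm with this guarantee remains to be found. We also leave open the best dependence on $k$ and $\gamma$.

# Appendix

## A Limitations of the Unfolded Spectrum

**The bottom singular vectors can miss a persistent bisection.** Let $V=[n/2]\times\{\pm1\}$ with uniform masses. In snapshot 1, each node spreads its mass uniformly over the nodes of its own sign. In all other snapshots, $(u,s)$ sends an $\varepsilon$ fraction of its mass to $(u,-s)$ and keeps the rest on a loop. The bisection by sign is $(\varepsilon/2)$-persistent.

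Functions that ignore the sign have singular value $0$ or $1$. On their orthogonal complement, all singular values are at least $2\varepsilon\sqrt{T-1}$. For $T>1+1/(4\varepsilon^2)$, the bottom $n/2$ left singular vectors therefore ignore the sign. Any set determined by their values has $\partial_1(S)=\mu(S)(1-\mu(S))$.

**Theorem 4 fails under per-snapshot normalization.** On $V=[n]$, give the edge $\{i,i+1\}$ weight $2^i$. Place it in snapshot 1 if $i$ is odd, and in snapshot 2 otherwise. Give nodes $1$ and $n$ a unit loop where they would be isolated.

Normalized by its own degrees, as in ULSE-n1, each Laplacian is the identity minus the permutation matrix of a matching. The sum of their squares is twice the combinatorial Laplacian of the path, so $\sigma_2=\mathcal O(1/n)$. Of any two disjoint nonempty sets, one omits $n$. If its largest element is $i$, then in one snapshot it has boundary at least $2^i$ and volume less than $2^{i+1}$. Its conductance there exceeds $1/2$.

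## B Proof of Theorem 3

We use three classical inequalities.

- **One-sided maximal inequality (F. Riesz).** For a finite measure $\nu$ on $\mathbb R$, the set of $\theta$ with $\nu((\theta,\theta+s])>\lambda s$ for some $s>0$ has Lebesgue measure at most $\nu(\mathbb R)/\lambda$.
- **Hoeffding's inequality.** A sum of independent variables $Z_j\in[0,b_j]$ exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum b_j^2)$.
- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $\exp(-s^2/(2L^2))$.

### B.1 Proof of Lemma 1

Let $M=\mu\{h>0\}$. Apply the maximal inequality with $\lambda=2M$ to the distribution of $h$ on $\{h>0\}$. This proves the first claim.

Let $\theta$ be regular and $s>0$. By the degree bound, the edges leaving $S$ from nodes with $h_u\le\theta+s$ have total weight at most $2Ms$. Every other edge leaving $S$ has $h_u-h_v>s$. Hence $\partial_t(S)\le2Ms+J_t/s$, and optimizing over $s$ finishes the proof. ∎

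### B.2 Proof of Lemma 2

Norms in this proof are those of $L^2(\mu)$. Let $S^*$ be the promised set, and put $x=\mathbf 1_{S^*}-\mu(S^*)$. Then $\|x\|^2\ge\gamma/2$, and $x$ is a feasible one-dimensional map. The saddle point property gives $\langle x,(\mathbf I-\mathbf Y)x\rangle\le\alpha$. Thus $x$ is within $\sqrt{2\alpha}$ of $E$, and within $2.5\sqrt\alpha$ of some net point $y$.

The function $\mathbf 1_{S^*}$ is admissible in the program for $y$. The minimizer $h$ therefore satisfies
$$\Big\|h-\int h\Big\|\ge\|x\|-5\sqrt\alpha\ge\sqrt{\gamma/8}.$$
Let $a$ be the least value with $\mu\{h\le a\}\ge\gamma/32$, and $b$ the greatest value with $\mu\{h\ge b\}\ge\gamma/32$. Then $h\in[a,b]$ outside a set of mass less than $\gamma/16$, so
$$\gamma/8\le\int(h-a)^2\le(b-a)^2+\gamma/16.$$
It follows that $h'=\operatorname{clip}((h-a)/(b-a))$ has $\mathrm{TV}_t(h')\le4\varepsilon/\sqrt\gamma$ for all $t$. Its level sets at thresholds in $(0,1)$ are $(\gamma/32)$-balanced level sets of $h$. By Lemma 1, one of them is $\mathcal O(\sqrt\varepsilon)$-persistent. ∎

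### B.3 Proof of Lemma 3

**Step 1: masses of balls.** This step uses only $\tau>\alpha$. Since $\int\|\tilde F\|^2>\alpha$, $\|\tilde F_u\|\le1$ and $(4\rho)^2=\alpha/2$, we have $\mu(W)\ge\alpha/2$. Since $\operatorname{tr}\boldsymbol\Sigma(F)\le1$,
$$\int\langle y,\tilde F\rangle^2\le1/r\qquad\text{whenever }\|y\|\le1.\tag{3}$$
For $u\in W$, take $y=\tilde F_u/\|\tilde F_u\|$. Every $v\in B(u,2\rho)$ has $\langle y,\tilde F_v\rangle\ge2\rho$. Hence $\mu(B(u,\rho_0))\le1/(4\rho^2r)=m_0$.

By this bound for $i=1$, and by the stopping rule of the previous stage for $i>1$, every $u\in R$ satisfies
$$\mu(R\cap B(u,\rho_{i-1}))\le m_{i-1}=2m_i$$
throughout stage $i$. A core of stage $i$ thus has mass at most $2m_i$, and it carries at least half of the mass deleted with it. Later cores lie at Euclidean distance at least $\rho_{i-1}-\rho_i$ from it, so the bumps are well defined. At the end of the process,
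$$\text{every subset of }R\text{ whose image under }F\text{ has diameter at most }\rho\text{ has mass at most }m_N.\tag{4}$$

**Step 2: balance.** Now assume $\mu(R)\le\alpha/4$. The cores are disjoint and have total mass at least $\alpha/8$. Bumps of one stage have disjoint supports, so the cores that are not kept have total mass at most $\sum_i\alpha/(32i^2)<\alpha/16$. Each $S_K$ contains $K$, so the union does reach mass $\alpha/16$. A kept core of stage $i$ satisfies
$$\mu(S_K)\le\mu\{h_K>0\}\le\frac{512\,i^22^{-i}}{\alpha^2r}\le\frac14.\tag{5}$$
The returned set therefore has mass between $\alpha/16$ and $1/2$.

**Step 3: persistence.** Fix $t$. The boundary of the returned set is at most $\sum_KZ_K$, where the variables $Z_K=\partial_t(S_K)$ are independent. By (2), the bumps of stage $i$ satisfy $\sum_K\mathrm{TV}_t(h_K)=\mathcal O(i^4\varepsilon)$.

Since $\int_0^1\partial_t(\{h_K>\theta\})\,d\theta=\mathrm{TV}_t(h_K)$, Lemma 1 gives $\mathbb EZ_K\le2\,\mathrm{TV}_t(h_K)$. Hence
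$$\mathbb E\sum_KZ_K=\mathcal O(N^5\varepsilon)=\mathcal O(\sqrt\varepsilon).$$
Lemma 1 also gives $Z_K\le b_K$, where $b_K^2=8\,\mu\{h_K>0\}\,\mathrm{TV}_t(h_K)$. By (5),
$$\sum_Kb_K^2=\mathcal O\Big(\frac\varepsilon r\sum_ii^62^{-i}\Big)=\mathcal O\Big(\frac\varepsilon{\log(10T)}\Big).$$
By Hoeffding's inequality, $\sum_KZ_K=\mathcal O(\sqrt\varepsilon)$ except with probability $1/(10T)$. A union bound over $t$ completes the proof. ∎

### B.4 Proof of Lemma 4

**Step 1: the cells.** By (3), $\mu(U_\delta(u))\le1/(\delta^2r)\le2^q\varepsilon^3/r$. The mass therefore cannot more than double at each of the $q$ steps from $2\delta$ down to $\delta$, and a suitable $a$ exists. Every cell satisfies
$$\varepsilon^3/r\le\mu(U)\le1/(\delta^2r)\tag{6}$$
and carries at least half of the mass deleted with it.

The function $v\mapsto|\langle\tilde F_u,\tilde F_v\rangle|$ is 1-Lipschitz in $F_v$. Distinct cells are thus at $\ell$-distance at least $(\delta/q)^2$, which exceeds $\sqrt\varepsilon$ for small $\varepsilon$. So the bumps are well defined.

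**Step 2: the upper bounds.** Clearly $\|H_u\|\le\|G_u\|\le1$ and $\|\boldsymbol\Sigma(H)\|_2\le\kappa$. The map $x\mapsto x^{\otimes p}$ is $p$-Lipschitz on the unit ball, and Cauchy–Schwarz gives $\mathrm{TV}_t(F)\le\sqrt\varepsilon$. Together with (2), this yields
$$\mathrm{TV}_t(H)\le\mathrm{TV}_t(G)\le(p+4)\sqrt\varepsilon.$$

**Step 3: reduction to test vectors.** Put $\beta=(\alpha/32)(\rho/4)^{2p}$. We will construct vectors $\Psi_u$, used only in the analysis, such that
$$\|\Psi_u\|\le1,\qquad\int\langle G,\Psi\rangle\ge\beta,\qquad\max_u\sum_v\mu_v|\langle\Psi_u,\Psi_v\rangle|=\mathcal O(\varepsilon^{73/25}/r).\tag{7}$$
The matrix $(\mu_v\langle\Psi_u,\Psi_v\rangle)_{u,v}$ has the same nonzero eigenvalues as $\boldsymbol\Sigma(\Psi)$. Since $73/25>2$, the row sum bound in (7) gives $\|\boldsymbol\Sigma(\Psi)\|_2\le\beta^2\kappa/4$ for small $\varepsilon$. The projection $\mathbf P$ has rank at most $1/\kappa$, so
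$$\int\langle\mathbf PG,\Psi\rangle\le\Big(\int\|\mathbf P\Psi\|^2\Big)^{1/2}\le\beta/2.$$
Therefore $\int\|H\|\ge\int\langle H,\Psi\rangle\ge\beta/2$. It remains to establish (7).

**Step 4: the case $\mu(R')\ge\alpha/8$.** Take $\Psi=G$ on $R'$ and $\Psi=0$ elsewhere. As $R'\subseteq W$, we have $\int\langle G,\Psi\rangle\ge(\alpha/8)(4\rho)^{2p}\ge\beta$. For $u\in R'$, the stopping rule and (3) give
$$\sum_{v\in R'}\mu_v|\langle\tilde F_u,\tilde F_v\rangle|^p\le\frac{\varepsilon^3}r+\frac{(2\delta)^{p-2}}r=\mathcal O(\varepsilon^{73/25}/r).$$

**Step 5: the case $\mu(R')<\alpha/8$.** The cells now have total mass at least $\alpha/16$. Fix a cell $U$, and let $\nu$ be $\mu$ conditioned on $U$. Give each $v\in U$ an initially empty list of vectors. Let $\xi_v$ denote the component of $F_v$ orthogonal to the span of its current list. As long as some unit vector $y$ satisfies
$$\nu\{v:|\langle y,\xi_v\rangle|\ge\delta\}\ge\varepsilon^3,$$
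append $y$ to the lists of exactly these nodes.

Appending $y$ lowers $\|\xi_v\|^2$ by at least $\delta^2$. This is because the component of $y$ orthogonal to the old list has norm at most 1 and the same inner product with $\xi_v$. Hence each list has length at most $\delta^{-2}$, and there are at most $\varepsilon^{-3}\delta^{-2}$ rounds. When the process stops, every $u\in U$ satisfies
$$\sum_{v\in U}\nu_v|\langle\xi_u,\xi_v\rangle|^p\le\varepsilon^3+\delta^p=2\varepsilon^3.\tag{8}$$

We claim that $\nu\{\|\xi\|<\rho/4\}\le1/2$. There are at most $(1+\varepsilon^{-3}\delta^{-2})^{\delta^{-2}}$ distinct lists. The unit ball in the span of each list has a $(\rho/4)$-net of size at most $(12/\rho)^{\delta^{-2}}$. If $\|\xi_v\|<\rho/4$, then $F_v$ lies within $\rho/2$ of one of these net points. By (4) and (6), each net point accounts for $\nu$-mass at most $m_Nr/\varepsilon^3=\mathcal O(2^{-N}\varepsilon^{-3})$. Consequently,
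$$\nu\{\|\xi\|<\rho/4\}\le\exp\big(\mathcal O(\varepsilon^{-2/25}\log(1/\varepsilon))\big)\cdot2^{-\varepsilon^{-1/10}}.$$
Since $2/25<1/10$, the claim holds for small $\varepsilon$.

Carry out this construction in every cell. Set $\Psi_v=e_U\otimes\xi_v^{\otimes p}$ for $v\in U$, where $e_U$ is the coordinate vector of $U$, and set $\Psi_v=0$ outside the cells. For $v\in U$ we have $G_v=e_U\otimes F_v^{\otimes p}$, so
$$\langle G_v,\Psi_v\rangle=\langle F_v,\xi_v\rangle^p=\|\xi_v\|^{2p}.$$
The claim now gives $\int\langle G,\Psi\rangle\ge\beta$. Test vectors from different cells are orthogonal. By (6) and (8), every row sum in (7) is therefore at most $2\varepsilon^3/(\delta^2r)=2\varepsilon^{73/25}/r$. ∎

### B.5 Proof of Lemma 5

Write $f_u=\langle\mathbf g,H_u\rangle$ and $S=\{f>1\}$. For any two vectors $\mathbf g,\mathbf g'$,
$$\int|\langle\mathbf g-\mathbf g',H\rangle|\le\sqrt\kappa\,\|\mathbf g-\mathbf g'\|.\tag{9}$$

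**Step 1: balance.** We have $\int\operatorname{clip}(f-1)\le\mu(S)\le\int f_+$. The lower bound has mean $\Omega(1)$, because $\|H_u\|=\Omega(1)$ on a set of mass $\Omega(1)$. The upper bound has mean at most $1/\sqrt{2\pi}<0.4$. By (9), both bounds are $\sqrt\kappa$-Lipschitz in $\mathbf g$, and $\kappa\le\varepsilon^2$. Gaussian concentration shows that $S$ is $\Omega(1)$-balanced with probability at least $0.9$.

**Step 2: smoothing.** Put $h=\operatorname{clip}((f-1)/\sqrt\varepsilon)$. An edge leaving $S$ either has $h_u-h_v=1$ or starts in the set $\{1<f<1+\sqrt\varepsilon\}$. Thus
$$\partial_t(S)\le\mathrm{TV}_t(h)+\mu\{1<f<1+\sqrt\varepsilon\}.$$
The last term does not depend on $t$. Every centered Gaussian density is at most $1/4$ on $[1,\infty)$. By Markov's inequality, this term is at most $3\sqrt\varepsilon$ with probability at least $0.9$.

**Step 3: the mean of $\mathrm{TV}_t(h)$.** Let $z\ne0$ and $b$ be vectors. Given $\langle\mathbf g,z\rangle=x\ge1$, the mean of $|\langle\mathbf g,b\rangle|$ is at most $(1+y)\|b\|$, where $y=x/\|z\|$. The density of $\langle\mathbf g,z\rangle$ at $x$ is $y\varphi(y)/x$, where $\varphi$ is the standard normal density. Since $y(1+y)\varphi(y)\le1$,
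$$\mathbb E\big[|\langle\mathbf g,b\rangle|\,\mathbf 1\{1<\langle\mathbf g,z\rangle<1+\sqrt\varepsilon\}\big]\le\sqrt\varepsilon\,\|b\|.$$
This also holds for $z=0$. Take $b=H_u-H_v$, and integrate the derivative of $z\mapsto\operatorname{clip}((\langle\mathbf g,z\rangle-1)/\sqrt\varepsilon)$ along the segment from $H_v$ to $H_u$. We obtain $\mathbb E|h_u-h_v|\le\|H_u-H_v\|$, and hence $\mathbb E\,\mathrm{TV}_t(h)=\mathcal O(\sqrt\varepsilon)$.

**Step 4: concentration.** The degree bound gives $|\mathrm{TV}_t(h)-\mathrm{TV}_t(h')|\le\int|h-h'|$. By (9), $\mathrm{TV}_t(h)$ is therefore $\sqrt{\kappa/\varepsilon}$-Lipschitz in $\mathbf g$. It exceeds its mean by $\sqrt\varepsilon$ with probability at most $\exp(-\varepsilon^2/(2\kappa))=1/(10T)$. After a union bound over $t$, the total failure probability is at most $0.3$. ∎

### B.6 Completion of the Proof

For $\varepsilon<\varepsilon_0(\gamma)$, Lemmas 2–5 cover all cases. For larger $\varepsilon$, every set is $\mathcal O(\sqrt\varepsilon)$-persistent, so only balance is needed. The hypothesis excludes a node of mass above $1-\gamma$. Return a single node of mass at least $\gamma/2$ if there is one. Otherwise, collect nodes until their mass first reaches $\gamma/2$. ∎

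## C Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Start with the single part $V$. For a part $Q$ with $\mu(Q)>\gamma$, consider the induced network with all masses and weights divided by $\mu(Q)$. Run the algorithm of Theorem 3 on it $n+\mathcal O(1)$ times, with parameters $\gamma$ and $\varepsilon/\gamma$. If some run returns a set meeting the guarantee of that theorem, which can be checked, split $Q$ along it and recurse. Otherwise keep $Q$.

Every part has mass at least $c\gamma$. There are thus fewer than $1/(c\gamma)$ splits, and fewer than $2/(c\gamma)$ parts are examined. Each split adds at most $2C\sqrt{\varepsilon/\gamma}$ to $\sum_Q\partial_t(Q)$, which proves the first property.

Suppose that a final part $Q$ and a set $S$ violate the second property. Then $S\cap Q$ is $\gamma$-balanced and $(\varepsilon/\gamma)$-persistent in the induced network, yet all runs on $Q$ failed. By a union bound over the examined parts, this has probability at most $2^{-n}$. ∎

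**Proof of Theorem 1.** Apply Theorem 2 with $\gamma'=\gamma/k$, and try all of the boundedly many assignments of parts to $k$ classes. Every union of parts is $\mathcal O(\sqrt\varepsilon)$-persistent, so it suffices to show that some assignment has the right masses.

Let $S_1,\dots,S_k$ be the promised partition. A part $Q$ with $\mu(Q)>\gamma'$ has $\mu(Q\cap S_i)\ge\gamma'\mu(Q)$ for some $i$. By Theorem 2, $\mu(Q\setminus S_i)<\gamma'\mu(Q)$. Assign $Q$ to class $i$. After all such parts are assigned, class $i$ has mass at most $a_i+\gamma'$.

Assign each remaining part in turn to a class that is still below its target. Such a class exists because $\sum_ia_i=1$, and the upper bounds $a_i+\gamma'$ are preserved. The final masses sum to 1, so class $i$ also has mass at least $a_i-(k-1)\gamma'$. ∎

## D Proof of Proposition 1

We use [4, Theorem 3.5]. Under SSEH, for all $q\in\mathbb N$ and $\varepsilon,\lambda>0$, it is NP-hard to distinguish two cases for a weighted graph with volumes normalized to sum to 1.

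- **Yes:** the nodes split into $q$ sets of volume $1/q$ and conductance at most $\varepsilon+o(\varepsilon)$.
- **No:** every set of volume $x$ has conductance at least $\Phi(x)-\lambda/x$, where $\Phi$ is the expansion profile of the Gaussian noise graph with correlation $1-\varepsilon/2$.

Fix a small $\varepsilon$. Since $\Phi(x)\to1$ as $x\to0$, there is $\eta\in(0,1/4)$ with $\Phi\ge3/4$ on $(0,2\eta]$. Set
$$m=\lceil1/\varepsilon\rceil,\qquad b=\lceil10/\eta\rceil,\qquad q=b^m,\qquad \zeta=\varepsilon/q,\qquad\lambda=\zeta/4.$$
In the Yes case, the $q$ sets have conductance at most $2\varepsilon$. In the No case, all sets with volume in $[\zeta,2\eta]$ have conductance at least $1/2$. Given an algorithm for the task with parameter $6\varepsilon$, we find in the Yes case a set in this volume range with conductance at most $1/7$. This distinguishes the two cases.

**Step 1: the network.** We maintain a set $Z$ of nodes of the graph, initially empty. While $\operatorname{vol}(Z)<\zeta$, take $m$ copies of the nodes outside $Z$. Node $u$ of copy $j$ has mass $b^j\operatorname{vol}(u)$. Add a sink of mass $2\sum_{j=1}^mb^j$. Conductances are invariant under scaling, so we leave these masses unnormalized.

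Snapshot 0 contains, in copy $j$, the edges of the graph scaled by $b^j$, with edges into $Z$ redirected to the sink. For $1\le j\le m$, snapshot $j$ joins every node of copy $j$ to the sink with its full mass. Loops raise all degrees to the node masses.

**Step 2: the promise holds.** In copy $j$, take $b^{m-j}$ of the $q$ sets, with $Z$ removed. They have total mass between $1-\varepsilon$ and $1$, and boundary at most $3\varepsilon$ in snapshot 0. Their union over all copies has conductance at most $6\varepsilon$ in snapshot 0, and at most $2/m\le2\varepsilon$ in every other snapshot.

**Step 3: decoding.** Let the algorithm return a set $S$ of mass $w$. It omits the sink, which carries more than half of the total mass. Snapshot $j$ forces $S$ to have mass at most $w/10$ in copy $j$.

The copies with $b^j<w/10$ have total mass at most $w/5$, and at most one index satisfies $w/10\le b^j<w/\eta$. So $S$ has mass at least $0.7w$ in copies with $b^j\ge w/\eta$. Its boundary in snapshot 0 is at most $w/10$. In one of these copies, $S$ therefore defines a nonempty set of the original graph, disjoint from $Z$, with volume at most $\eta$ and conductance at most $1/7$.

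Add this set to $Z$ and repeat. When the process stops, $Z$ has volume in $[\zeta,\zeta+\eta]\subseteq[\zeta,2\eta]$ and conductance at most $1/7$. ∎

## E Proof of Theorem 4

Constants in this section are absolute. Let $\mathbf U$ contain the bottom $k$ left singular vectors of $\mathcal L$, and let $F_u\in\mathbb R^k$ now denote row $u$ of $\mathbf D^{-1/2}\mathbf U$. Define
$$(\Delta_tF)_u=\mu_u^{-1}\sum_v\mathbf A^{(t)}_{uv}(F_u-F_v).$$
Then $\boldsymbol\Sigma(F)=\mathbf I_k$ and $\sum_t\int\|\Delta_tF\|^2\le k\sigma_k^2$.

**Step 1: separated directions, following [8].** Give each node with $F_u\ne0$ the weight $\mu_u\|F_u\|^2$ and the direction $F_u/\|F_u\|$. The total weight is $k$. Tile $\mathbb R^k$ by a randomly shifted grid of cubes of side $1/(2k)$. Two directions in one cube have squared inner product at least $1-1/(4k)$. Since $\boldsymbol\Sigma(F)=\mathbf I_k$, a cube carries weight at most $4k/(4k-1)$.

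Put $\eta=1/(16k^3)$, and discard the directions within $\eta$ of a grid hyperplane. Each is discarded with probability at most $1/(4k)$, so some shift discards weight at most $1/4$. Make each cube of weight at least $1/2$ a group. Merge the other cubes into groups of weight in $[1/2,1)$, leaving less than $1/2$ unused. Since
$$(k-1)\frac{4k}{4k-1}+\frac12<k-\frac14,$$
there are at least $k$ groups. Directions in different groups are at least $2\eta$ apart. We now construct one set from each group $Q$.

**Step 2: choosing a scale.** For $s\in2^{\mathbb Z}$, let $K_s=\{u\in Q:s\le\|F_u\|<2s\}$ and $\Omega_s=\{\|F\|>s/2\}$. Set
$$w_s=s^2\mu(K_s),\qquad a_s=\int_{\Omega_s}s\|F\|,\qquad b_{s,t}=\int_{\Omega_s}\frac{s\|\Delta_tF\|^2}{\|F\|}.$$
We have $\sum_sw_s\ge1/8$. Summing geometric series gives $\sum_sa_s\le4k$ and $\sum_{s,t}b_{s,t}\le4k\sigma_k^2$. Compare $\sum_s(a_s+\sigma_k^{-2}\sum_tb_{s,t})\le8k$ with $\sum_sw_s$, omitting the second term if $\sigma_k=0$. This yields an $s$ with
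$$w_s>0,\qquad a_s\le64k\,w_s,\qquad\sum_tb_{s,t}\le64k\,w_s\,\sigma_k^2.\tag{10}$$

Put $\varrho=\eta s/2$ and
$$h_u=\Big(1-\varrho^{-2}\min_{v\in K_s}\|F_u-F_v\|^2\Big)_+.$$
If $h_u>0$, then $3s/4\le\|F_u\|\le9s/4$, and the direction of $F_u$ is at distance less than $\eta$ from a direction in $Q$. Functions built from different groups therefore have disjoint supports. Let $S=\{h>\theta\}$ for a regular threshold $\theta$, so that $K_s\subseteq S\subseteq\Omega_s$.

**Step 3: bounding the quantity $J_t$ of Lemma 1.** Let $u\in S$, and let $y_u$ be a nearest point of $F(K_s)$ to $F_u$. For any $v$, write $z=F_v-F_u$ and $\omega(z)=\|z\|\min\{\|z\|,\varrho\}$. Then
$$h_u-h_v\le\varrho^{-2}\big(2\langle F_u-y_u,z\rangle+3\omega(z)\big).$$
For $\|z\|\le\varrho$, this follows from $h_v\ge1-\varrho^{-2}\|F_v-y_u\|^2$. For $\|z\|>\varrho$, the right side is at least 1.

Edges inside $S$ cancel, so $J_t=\sum_{u\in S}\sum_{v\in V}\mathbf A^{(t)}_{uv}(h_u-h_v)$. Hence
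$$J_t\le\frac2\varrho\int_{\Omega_s}\|\Delta_tF\|+\frac3{\varrho^2}\sum_{u\in S}\sum_v\mathbf A^{(t)}_{uv}\,\omega(F_v-F_u).\tag{11}$$

To control the last sum, let
$$\Gamma(x)=\min\{(\|x\|-s/2)_+,\,5s/2\}\,\frac{x}{\|x\|},\qquad\Gamma(0)=0.$$
This map is the gradient of a convex function, so $\langle\Gamma(x)-\Gamma(x'),x-x'\rangle\ge0$ for all $x,x'$. For $5s/8\le\|x\|<3s$, its Jacobian has eigenvalues $1$ and $1-s/(2\|x\|)\ge1/5$. This region contains the ball of radius $\varrho$ about $F_u$ for every $u\in S$. Integrating along the segment from $F_u$ to $F_v$ gives
$$\langle\Gamma(F_v)-\Gamma(F_u),F_v-F_u\rangle\ge\omega(F_v-F_u)/5\qquad(u\in S).$$
Summing over all ordered pairs, we also have
$$\sum_{u,v}\mathbf A^{(t)}_{uv}\langle\Gamma(F_v)-\Gamma(F_u),F_v-F_u\rangle=2\int\langle\Gamma(F),\Delta_tF\rangle\le5s\int_{\Omega_s}\|\Delta_tF\|.$$
Substituting into (11) and applying Cauchy–Schwarz yields
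$$J_t\le\frac{77s}{\varrho^2}\int_{\Omega_s}\|\Delta_tF\|\le\frac{308}{\eta^2s^2}\sqrt{a_sb_{s,t}}.$$

**Step 4: conclusion.** We have $\mu\{h>0\}\le\mu(\Omega_s)\le2a_s/s^2$ and $\mu(S)\ge w_s/s^2$. Lemma 1 therefore gives, for every $t$,
$$\phi_t(S)^4=\mathcal O\big(\eta^{-4}a_s^3\,b_{s,t}/w_s^4\big).$$
Summing over $t$ and using (10), we conclude that
$$\sum_t\phi_t(S)^4=\mathcal O(\eta^{-4}k^4\sigma_k^2)=\mathcal O(k^{16}\sigma_k^2).\qquad∎$$
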